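# Which Finite Monoids Can Be Learned with Polynomially Many Equivalence Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin proved that finite automata and context-free grammars cannot be learned with polynomially many equivalence queries of polynomial size. We determine which varieties of regular languages are subject to this obstruction. The target is recognized by a fixed finite monoid, the alphabet grows, and we count the number and size of the queries but not computation time.

With deterministic automata as hypotheses, every monoid of a variety is learnable if and only if the variety consists of $\mathcal R$-trivial monoids, or of $p$-groups for a single prime $p$. With nondeterministic automata, the condition is that the variety lies in **DO** and that all its groups are $p$-groups for a single prime $p$. Context-free grammars give the same boundary as nondeterministic automata. No complexity assumption is used. In particular, a counter modulo a prime power with unknown increments is learnable, while a counter modulo 6 is not, even with grammars as hypotheses.

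## 1 A Boundary

Let $M$ be a finite monoid and $\Sigma$ an alphabet of $k$ letters. An *assignment* is a map $h:\Sigma\to M$, extended to words by multiplication. An *$M$-language* is a set $\{w:h(w)\in F\}$ with $F\subseteq M$. It is accepted by a deterministic finite automaton (dfa) with $|M|$ states. Conversely, every dfa accepts an $M$-language, where $M$ is its transition monoid.

The learner knows $M$ and $\Sigma$, but not $h$ or $F$. An *equivalence query* proposes a hypothesis. It is answered either by "yes" or by an arbitrary word that the hypothesis misclassifies. Hypotheses will be dfas, nondeterministic finite automata (nfas), or context-free grammars in Chomsky normal form (cfgs). Their size is the number of states or nonterminals. Each type can be converted to the next with a polynomial increase in size.

**Definition 1** *$M$ is learnable with a given type of hypothesis if there are a polynomial $q$ and a deterministic learner that obtains the answer "yes" for every $M$-language over every alphabet, subject to the following bound. At each moment, the number of queries made and the size of each are at most $q(k,m)$, where $m$ is the length of the longest counterexample so far. Computation time is not counted.*

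The lower bounds of Angluin [3] hold in this model. Once each bit is tagged with its position, her hard dfas need only a constant number of states. Her theorem therefore exhibits one finite mechanism that defeats equivalence queries. We ask which mechanisms do. We keep $M$ fixed because otherwise every nontrivial case is negative (Proposition 21).

A monoid is *$\mathcal R$-trivial* if $xM=yM$ implies $x=y$. Such monoids correspond to dfas with no cycles other than self-loops. A *subgroup* of $M$ is a subsemigroup that is a group; its identity need not be $1$. An element $x$ is a *factor* of $e$ if $e\in MxM$. We say that $M$ is in **DO** if

$$exye=exeye\quad\text{whenever } e^2=e \text{ and } x,y \text{ are factors of } e. \tag{1}$$

This is the usual class of monoids whose regular $\mathcal D$-classes are orthodox semigroups [1], but we use only (1).

**Theorem 2** *For a finite monoid $M$ the following are equivalent.*

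1. *Every direct power of $M$ is learnable with dfas.*
2. *$M^4$ is learnable with dfas.*
3. *$M$ is $\mathcal R$-trivial, or $M$ is a $p$-group for some prime $p$.*

**Theorem 3** *For a finite monoid $M$ the following are equivalent.*

1. *Every direct power of $M$ is learnable with nfas.*
2. *$M^2$ is learnable with cfgs.*
3. *$M$ is in* **DO**, *and there is a prime $p$ such that every subgroup of $M$ is a $p$-group.*

Passing to powers amounts to allowing Boolean combinations of a bounded number of $M$-languages. In the positive cases our bounds do not depend on $m$.

A *variety* is a class of finite monoids closed under submonoids, quotients and finite direct products. Applying the theorems to products of two members gives the following.

**Corollary 4** *All members of a variety are learnable with dfas if and only if they are all $\mathcal R$-trivial or all $p$-groups for one prime $p$. They are all learnable with nfas, or equivalently with cfgs, if and only if they all lie in* **DO** *and all their subgroups are $p$-groups for one prime $p$.*

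For examples, let $U_1=\{1,e\}$ with $e^2=e$. This is a *flag* that can be raised but never lowered. Let $U_2=\{1,e,f\}$ with $xy=y$ for $x,y\in\{e,f\}$. This is a one-bit *register* that can be overwritten.

| Monoid | dfas | nfas or cfgs |
|---|---|---|
| powers of $U_1$, powers of $\mathbb Z_4$ | learnable | learnable |
| $(\mathbb Z_2\times U_1)^2$, $U_2^4$ | not learnable | learnable |
| $\mathbb Z_6$, any monoid outside **DO** | not learnable | not learnable |

The closest earlier work is by Gavaldà, Tesson and Thérien [8] and by Gavaldà and Thérien [9]. They study the efficient learning of an unknown expression or program over a fixed monoid. Their classifications are partial, and some of their negative results are cryptographic. General combinatorial criteria for equivalence queries are known [7, 6], but they do not say which automata satisfy them.

Tesson and Thérien [18] classified regular languages by communication complexity, and **DO** is central there too. Our treatment of **DO** follows their ideas and those of Schützenberger [17]. Other borrowed ideas are credited where they are used.

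## 2 Votes and Fingerprints

We first recall the standard methods for proving learnability and its failure [3, 7]. Write $[n]=\{1,\ldots,n\}$.

**Lemma 5** *Suppose there is a polynomial $D$ with the following property. For every $\Sigma$, every $F\subseteq M$ and every nonempty set $V$ of assignments, some hypothesis of size polynomial in $k$ classifies each word in the same way as at least $|V|/D(k)$ members of $V$. Then $M$ is learnable.*

Proof. Keep the set of pairs $(h,F)$ consistent with all counterexamples. Choose the most frequent $F$, let $V$ be the set of assignments paired with it, and query the resulting hypothesis. A counterexample removes at least a fraction $1/(2^{|M|}D(k))$ of the pairs. There are $|M|^k2^{|M|}$ pairs at first, and the target is never removed. So $O(kD(k))$ queries suffice. Q.E.D.

Say that $M$ *has fingerprints* for a type of hypothesis if, for every constant $C$, there are arbitrarily large $N$, an alphabet of at most $N$ letters, and a random $M$-language with the following property. For every hypothesis of size at most $N^C$, there is a nonempty word of length at most $N$ on which the hypothesis agrees with the random language with probability at most $N^{-C}$.

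**Lemma 6** *If $M$ has fingerprints for a type of hypothesis, then no monoid containing $M$ as a subsemigroup is learnable with that type.*

Proof. On nonempty words, an $M$-language coincides with a language of the larger monoid. Suppose a learner has the increasing bound $q$. Choose $C$ and $N$ with $q(N,N)<N^C$, and answer each query with the word provided above. After fewer than $N^C$ answers, a union bound leaves a target for which all the answers were counterexamples. The run is therefore legal, and the learner exhausts its queries without receiving "yes". Q.E.D.

Our constructions have a parameter $n$ that tends to infinity while the other parameters stay fixed. It suffices to obtain alphabet size and word length $O(n^a)$, with size bound and inverse probability $\Omega(n^b)$, where $b/a$ can be made arbitrarily large.

For the positive results we need two facts of linear algebra. A *pattern* is a partial map $\pi:\Sigma\to M$, and its size is the size of its domain. Let $V_\pi$ be the set of members of $V$ that extend $\pi$. Fix a prime $p$. Let $P_r$ be the $\mathbb F_p$-span of the functions of $h$ that depend on at most $r$ letters. Its dimension is at most $D_r=(k|M|+1)^r$, and $P_rP_s\subseteq P_{r+s}$.

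**Lemma 7** *Every nonempty set $V$ of assignments has a nonempty subset $V'$ such that each function in $P_r$ either vanishes on $V'$ or is nonzero on at least $|V|/D_r$ members of $V'$.*

Proof. Begin with $V'=V$. While some function violates the conclusion, delete its support from $V'$. Each deletion removes fewer than $|V|/D_r$ assignments and lowers the dimension of $P_r$ restricted to $V'$. There are at most $D_r$ deletions, so $V'$ remains nonempty. Q.E.D.

Deletion of this kind is also used in code sparsification [13]. The next lemma is classical.

**Lemma 8** *Let $G$ be a finite $p$-group, $\varphi:M\to G$ any map, $b_1\cdots b_s$ a word, and $\gamma\in G$. The indicator of the condition $\varphi(h(b_1))\cdots\varphi(h(b_s))=\gamma$ lies in $P_{|G|}$.*

Proof. The augmentation ideal of $\mathbb F_p[G]$ is nilpotent, so its $|G|$-th power is zero. Expand
$$\prod_j\bigl(1+(\varphi(h(b_j))-1)\bigr).$$
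Each surviving term depends on fewer than $|G|$ letters. The indicator is the coefficient of $\gamma$. Q.E.D.

For an idempotent $e$, let $G_e$ be the group of units of the monoid $eMe$. In a finite monoid, a product is a unit only if each of its terms is.

**Lemma 9** *Let $M$ be in* **DO** *and let $e$ be idempotent. The factors of $e$ form a submonoid, and $x\mapsto exe$ is a morphism from it to $G_e$.*

Proof. If $e=sxt$, two applications of (1) give $e=(ese)(exe)(ete)$. Hence $exe\in G_e$. For factors $x$ and $y$, the element $exye=(exe)(eye)$ is then a unit. Some power of it equals $e$, so $xy$ is a factor of $e$. Q.E.D.

## 3 DFAs as Hypotheses

**Lemma 10** *Every $p$-group and every $\mathcal R$-trivial monoid is learnable with dfas.*

Proof. We verify the condition of Lemma 5. Obtain $V'$ from Lemma 7 with $r=|M|$, using any prime in the $\mathcal R$-trivial case.

If $M$ is a $p$-group, use the dfa of any $h_0\in V'$. For each word $w$, Lemmas 7 and 8 show that at least $|V|/D_r$ members of $V'$ satisfy $h(w)=h_0(w)$.

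If $M$ is $\mathcal R$-trivial, the dfa has states $(\pi,x)$, starting with the empty pattern and $1$. It maintains the invariant that $V'_\pi$ is nonempty and that all its members send the input read so far to $x$.

On a letter $a$, it stays in place if $xh(a)=x$ for all $h\in V'_\pi$. Otherwise it selects an $h\in V'_\pi$ with $xh(a)\ne x$, adds $a\mapsto h(a)$ to $\pi$, and replaces $x$ by $xh(a)$. Each such move strictly shrinks $xM$. Patterns therefore have size less than $|M|$, and there are polynomially many states. The dfa accepts when $x\in F$. Lemma 7 gives $|V'_\pi|\ge |V|/D_r$. Q.E.D.

Call a monoid *confusing* if, for every $C$, there are arbitrarily large $N$, an alphabet of at most $N$ letters, and a random assignment $h$ with the following property. Every dfa with at most $N^C$ states sends to a common state two nonempty words $u,u'$, of length at most $N$, such that
$$\Pr[h(u)=h(u')]\le N^{-C}.$$

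**Lemma 11** *If $M$ is confusing, then $M^2$ has fingerprints for dfas.*

Proof. Add a copy $\bar a$ of each letter. Send $a$ to $(h(a),1)$ and $\bar a$ to $(1,h(a))$, and accept on the diagonal. The word $u\bar u$ is always accepted, and $u'\bar u$ is accepted with probability at most $N^{-C}$. The dfa gives the two words the same answer. Q.E.D.

**Lemma 12** *If $Z$ is a nontrivial finite cyclic group, then $Z\times U_1$ is confusing.*

**Lemma 13** *$U_2\times U_2$ is confusing.*

These are proved in Sections 3.1 and 3.2. We first deduce Theorem 2 from them. We also use Theorem 3, whose proof is independent of this section.

Proof of Theorem 2. Condition 3 passes to direct powers, so Lemma 10 shows that 3 implies 1. Clearly 1 implies 2. Assume 2. Then $M^2$ is learnable with cfgs. By Theorem 3, $M$ is in **DO** and its subgroups are $p$-groups for one prime $p$.

Suppose $M$ has a nontrivial subgroup. If $M$ is not itself a group, it has an idempotent other than $1$, so it contains $U_1$. Then $M^4$ contains $(Z\times U_1)^2$ for a nontrivial cyclic group $Z$. This contradicts Lemmas 6, 11 and 12. Hence $M$ is a $p$-group.

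Suppose instead that all subgroups are trivial but $M$ is not $\mathcal R$-trivial. There are $x\ne y$ with $y=xs$ and $x=yt$. Let $e$ be the idempotent power of $st$, and put $f=es$. Lemma 9 gives $ese=e$. Thus $fe=e$ and $ef=f=f^2$. Also $xe=x$ and $xf=y$, so $e\ne f$. It follows that $\{1,e,f\}$ is a copy of $U_2$. This contradicts Lemmas 6, 11 and 13. Q.E.D.

### 3.1 A counter and a flag

Fix a positive integer $C$, and put $L=6C$ and $t=5LC$. A *slot* is a pair $(i,j)\in[t]^2$, and it belongs to *row* $i$. A *coordinate* is a pair consisting of a slot and an element of $[n]$. A random *key* $\kappa$ gives each coordinate an independent uniform value in $[n]$. A *cube* is a condition prescribing the values of at most $t$ coordinates.

Each cube has a *count letter* and a *flag letter*. If $\kappa$ satisfies the cube, the count letter adds a fixed generator of $Z$ to the counter, and the flag letter raises the flag. Otherwise both letters act as the identity. There are $O(n^{2t})$ letters. Fix a dfa with $S\le n^{Ct}$ states.

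The beginnings of $u$ and $u'$ will make the counters differ unless $\kappa$ takes one of a few values on a set $J$ of coordinates. For those keys, the rest of $u$ will leave the flag down. The rest of $u'$ will raise it for almost every key.

**The counter.** We claim that there is a state $q_0$ with the following property. For every set $J$ of $t$ coordinates, there are words $z_J,z'_J$ of count letters, both leading from the initial state to $q_0$, and a set $Y_J\subseteq[n]^J$ with $|Y_J|\le\log_2S$. The two words give different counter values whenever $\kappa|_J\notin Y_J$.

Represent each set $X$ of cubes by the word listing its count letters in a fixed order. From any state, at least a fraction $1/S$ of all sets $X$ lead to one common state. Apply this $n^t$ times in succession, beginning at the initial state. We obtain families $\mathcal A_1,\ldots,\mathcal A_{n^t}$ and a final state $q_0$, none of which depends on $J$.

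Given $J$, identify $[n]^J$ with the cubes that prescribe exactly the coordinates in $J$. Start with $Y=[n]^J$ and treat the families in order. If $|Y|>\log_2S$, the pigeonhole principle gives distinct $X,X'\in\mathcal A_b$ whose symmetric difference lies in $Y$. Append $X$ to one word and $X'$ to the other, and remove their symmetric difference from $Y$. Otherwise append the same member of $\mathcal A_b$ to both words.

The final set $Y_J$ has at most $\log_2S$ elements. Every other element of $[n]^J$ lies in exactly one of the symmetric differences. For the corresponding keys, the counters differ by the generator or its inverse. This proves the claim, with words of length $O(n^{3t})$.

**The flag.** A *track* is a nonempty set $T$ of coordinates whose slots are distinct and lie in one row. There are $O(n^t)$ tracks. A vector $\alpha\in[n]^t$ defines a cube on $T$ by prescribing the value $\alpha(j)$ for the coordinate in slot $(i,j)$.

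Put $a=\lceil\sqrt n\rceil$ and $\epsilon=n^{-1/3}$. Choose $\alpha_1,\ldots,\alpha_a$ independently and uniformly. Let $w_T$ be the word of the $a$ corresponding flag letters on $T$.

For states $q,q'$, consider all words of $a$ flag letters, with cubes in $[n]^T$, that lead from $q$ to $q'$. Call $(q,q')$ *poor* for $T$ if fewer than $(1-\epsilon)n^{|T|}$ distinct cubes occur in these words. The probability that some $w_T$ connects a pair that is poor for $T$ is at most
$$O(n^t)S^2(1-\epsilon)^a=o(1).$$

Suppose this does not happen, and let $W_T$ consist of $n^t$ copies of $w_T$. In a run on $W_T$ from any state, replace the copies one at a time without changing the states between them. As long as fewer than $(1-\epsilon)n^{|T|}$ cubes have appeared, the next replacement can contain a new cube. The resulting word has the same length and final state as $W_T$. It leaves the flag down with probability at most $\epsilon$. Call it a *filled version* of $W_T$.

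For a map $x$ from slots to $[n]$ and a set $Q$ of slots, write $x(Q)=\{(s,x_s):s\in Q\}$. Call $x$ *safe* if the following holds whenever $Q$ contains exactly one slot from each row. No member of $Y_{x(Q)}$ gives the coordinate in a slot $(i,j)\in Q$ any of the values $\alpha_1(j),\ldots,\alpha_a(j)$.

A fixed $x$ is unsafe with probability at most $t^{t+1}a(\log_2S)/n=o(1)$. We can therefore fix the $\alpha$'s so that filled versions always exist and at least half of all $x$ are safe.

**Choosing the tracks.** Let $\mathcal X_0$ be the family of safe maps and $Q_0$ the set of all slots. For $r=1,\ldots,L$, we construct $\mathcal X_r\subseteq\mathcal X_{r-1}$, $Q_r\subseteq Q_{r-1}$ and a state $q_r$. The members of $\mathcal X_r$ will agree outside $Q_r$.

For each row $i$ that meets $Q_{r-1}$, let $T_{r,i}(x)$ be the part of $x(Q_{r-1})$ in that row. Let $v_r(x)$ be the concatenation of the words $W_{T_{r,i}(x)}$. Keep a fraction at least $1/S$ of $\mathcal X_{r-1}$ for which $v_r(x)$ leads from $q_{r-1}$ to a common state $q_r$.

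Next we fix popular values, as in [10]. Start with $Q=Q_{r-1}$. While some slot of $Q$ takes one value on at least a fraction $n^{-1/2}$ of the family, keep only those maps and remove the slot from $Q$. The results are $\mathcal X_r$ and $Q_r$.

Each removal multiplies the density $|\mathcal X|/n^{|Q|}$ by at least $\sqrt n$. If $\phi$ slots are removed in all, then $n^{\phi/2}\le2S^L$. Therefore
$$\phi\le2LCt+1\le t^2/2.$$
Thus every round uses at least $t/2$ rows.

Choose $x^L\in\mathcal X_L$. Then, for $r=L-1,\ldots,1$, choose $x^r\in\mathcal X_r$ so that it differs from each of $x^{r+1},\ldots,x^L$ at every slot of $Q_r$. This is possible because $Lt^2n^{-1/2}<1$. The tracks $T_{r,i}(x^r)$ are pairwise disjoint, since every slot used after round $r$ belongs to $Q_r$.

In each row choose a slot that is removed last, or not at all. Let $Q$ be the set of these slots and put $J=x^L(Q)$. Define
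$$u=z_J\,v_1(x^L)\cdots v_L(x^L).$$
Obtain $u'$ from
$$z'_J\,v_1(x^1)\cdots v_L(x^L)$$
by replacing each $W_T$ with a filled version. Both words lead to $q_L$ and have length $O(n^{3t})$.

If $\kappa|_J\notin Y_J$, the counters differ. If $\kappa|_J\in Y_J$, then $u$ leaves the flag down, because each of its tracks meets $J$ and $x^L$ is safe. The tracks of $u'$ are disjoint, so $u'$ leaves the flag down with probability at most $\epsilon^{Lt/2}=n^{-Ct}$. Since $C$ is arbitrary, Lemma 12 follows. Q.E.D.

### 3.2 Two registers

We use the theorem of Lovász [14] on Kneser graphs. *If $n\ge2a$ and the $a$-element subsets of $[n]$ are colored with fewer than $n-2a+2$ colors, then two disjoint subsets have the same color.*

Fix $f\ge2$, and put $d=2f^2$ and $d'=2f+2$. Let $n=b^f$, where $b$ is large. The key is a uniform pair $(\beta,\gamma)\in[b]^d\times[n]^{d'}$. A *cube* is now a subset of $[b]^d$ obtained by prescribing at most $f$ coordinates. There are $O(n)$ cubes.

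A letter specifies one of the two registers, a cube $Z$, an index $j\in[d']$, a value $\sigma\in[n]$, and a bit. It writes the bit to the register if $\beta\in Z$ and $\gamma_j=\sigma$. Otherwise it does nothing. There are $O(n^2)$ letters. Put $K=n^{1/5}$, and fix a dfa with $S<K^f$ states.

Fix a register and cubes $Z_1,\ldots,Z_f$, and for the moment use only their letters. A pair of words *separates* $Z_i$ if the following holds outside one exceptional set of $\gamma$'s of density at most $n^{-d'/2}$. Whenever $\beta$ lies in $Z_i$ and in none of the other $f-1$ cubes, both words write to the register, and their last writes differ.

**Lemma 14** *From every state, there are two words of length $O(n)$ that lead to a common state and separate one of $Z_1,\ldots,Z_f$.*

Proof. Put $\ell_0=0$ and $\ell_i=2d'(n+\ell_{i-1})$. An *$i$-word* is a word of length at most $\ell_i$ that uses only $Z_1,\ldots,Z_i$. We show by induction that, from each state $q$, at least one of the following holds.

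(a) Two $i$-words lead to a common state and separate some cube.

(b) The $i$-words reach at least $K^i$ states.

For $i=0$, (b) holds. For $i=f$, (b) is impossible, and this gives the lemma.

Suppose both alternatives fail for $i$ and $q$. Let $\mathcal Q$ be the set of states reached from $q$ by $i$-words. Consider any state $q'$ reached by an $i$-word of length at most $\ell_i-\ell_{i-1}$. Alternative (a) fails for $i-1$ at $q'$, since we could otherwise prefix the pair by that word. Thus the $(i-1)$-words from $q'$ reach more than a fraction $1/K$ of $\mathcal Q$.

A random sample of $\lceil K\ln S\rceil+1$ states of $\mathcal Q$ misses any one of these reachable sets with probability less than $1/S$. Fix a sample that meets them all. For each such $q'$, fix an $(i-1)$-word leading from it into the sample, and call this its *return word*.

For $j\in[d']$, a set $A\subseteq[n]$ and a bit $c$, define the *move* $(A,c)$ as follows. It lists the letters that write $c$ with cube $Z_i$, index $j$ and values $\sigma\in A$. It then appends the return word of the state reached. Up to $2d'$ successive moves from $q$ are well defined, and they form an $i$-word.

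We extend two words for $j=1,\ldots,d'$, keeping their final states equal. Put $a=\lceil(n-\sqrt n)/2\rceil$. Color each $a$-element set $A$ by two states: the state reached from the current state by $(A,0)$, and the state reached from there by $(A,1)$. There are $O(n^{2/5}\log^2n)<\sqrt n$ colors. By Lovász's theorem, two disjoint sets $A,A'$ have the same color.

Append $(A,0)(A',1)$ to one word and $(A',0)(A,1)$ to the other. The final states are again equal. Suppose $\beta$ lies only in $Z_i$. The return words then write nothing. If $\gamma_j\in A\cup A'$, the two extensions write opposite bits, and otherwise neither writes.

The complement of $A\cup A'$ has at most $\sqrt n$ elements. After $d'$ extensions the words therefore separate $Z_i$. This contradicts the failure of (a). Q.E.D.

Proof of Lemma 13. We build $u$ and $u'$ in $d$ rounds, always keeping their final states equal. Round $j$ uses register $j\bmod2$. It produces a set $E_j$ that is a union of fewer than $f$ cubes. Put $E_0=\emptyset$.

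At the start of round $j$, list all cubes that prescribe coordinate $j$ and are disjoint from $E_{j-1}$. These cover the complement of $E_{j-1}$, because one coordinate per cube suffices to distinguish a point from each of the cubes forming $E_{j-1}$.

While the list contains at least $f$ cubes, apply Lemma 14 to $f$ of them. Append the two resulting words, and remove the separated cube from the list. Let $E_j$ be the union of the cubes left at the end. Note that $E_j\cap E_{j-1}=\emptyset$.

There are $O(n)$ applications in all. Hence $u$ and $u'$ have length $O(n^2)$, and the exceptional $\gamma$'s have total density $O(n^{1-d'/2})=O(n^{-f})$. Fix any other $\gamma$.

During round $j$, the current register differs between the two words for every $\beta$ that lies outside $E_{j-1}$ and outside all cubes still listed. Indeed, it differs when the last listed cube containing $\beta$ is removed, and no later letter of the round writes for that $\beta$. So, if $\beta\notin E_{j-1}\cup E_j$, the following holds after round $j$.

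$(*)_j$ If $\beta\notin E_j$, register $j\bmod2$ differs between the two words. If $\beta\in E_j$, the other register differs.

Moreover, $(*)_j$ implies $(*)_{j+1}$. If $\beta\in E_j$, round $j+1$ writes nothing and $\beta\notin E_{j+1}$. If $\beta\in E_{j+1}$, then $\beta\notin E_j$, so register $j\bmod2$ differs and is untouched by round $j+1$. The case $\beta\notin E_j\cup E_{j+1}$ was just treated.

Consequently both registers can agree at the end only if $\beta\in E_{j-1}\cup E_j$ for every $j$. Membership in $E_j$ confines $\beta_j$ to fewer than $f$ values. Using only the even $j$, we bound the probability by $(2f/b)^{d/2}=O(n^{-f})$. Since $f$ is arbitrary, the lemma follows. Q.E.D.

## 4 NFAs as Hypotheses

In this section we prove that condition 3 of Theorem 3 implies condition 1. Condition 3 passes to direct powers, so it is enough to learn $M$ itself.

We use words over the alphabet $M$, and write $[v]$ for the product of such a word. Let $g:M^*\to G$ be the direct product of all morphisms from $M^*$ to subgroups of $M$. Then $G$ is a finite $p$-group. For $A\subseteq M$, let $s_A$ be a listing of $A$ repeated $|M|$ times.

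**Lemma 15** *Let $u,u',v,v'\in A^*$. If $u$ and $u'$ both contain $s_A$ as a subsequence and $g(v)=g(v')$, then $[uvu']=[uv'u']$.*

Proof. Let $B$ be the submonoid generated by $A$. Let $e$ be the idempotent power of a product of all the elements of $B$. Every element of $B$ is a factor of $e$.

Split $u$ into $|M|$ segments, each containing all of $A$. Two of the $|M|+1$ prefixes at the segment boundaries have the same product. It follows that $[u]\in BfB$ for an idempotent $f\in B$ that has every member of $A$ as a factor. By Lemma 9, $e$ is a factor of $f$ and $fef\in G_f$. So $f$ is a power of $fef$, and $[u]\in BeB$. The same holds for $u'$.

Write $[u]=xey$ and $[u']=x'ey'$ with $x,y,x',y'\in B$. Lemma 9 gives
$$[uvu']=x\,(eye)\,(e[v]e)\,(ex'e)\,y'.$$
The morphism $v\mapsto e[v]e$ from $A^*$ to $G_e$ extends to $M^*$. Its value is therefore determined by $g(v)$. Q.E.D.

A *frame over $A$* is a sequence $(B_0,x_1,B_1,\ldots,x_s,B_s)$ with $B_i\subseteq A$ and $x_i\in A$. Its *marks* are the $x_i$. It is *rigid* if, for $v_i\in B_i^*$, the product $[v_0x_1v_1\cdots x_sv_s]$ depends only on $g(v_0),\ldots,g(v_s)$.

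Fix a nonempty set $V'$ of assignments. A pattern $\pi$ is *live* if $V'_\pi\ne\emptyset$. A word $w\in\Sigma^*$ *fits* a frame under $\pi$ if
$$w=w_0a_1w_1\cdots a_sw_s,$$
where $\pi(a_i)=x_i$ and every member of $V'_\pi$ sends every letter of $w_i$ into $B_i$. Extending $\pi$ preserves this property. Put $r_0=0$ and $r_j=2j|M|(r_{j-1}+1)$.

**Lemma 16** *Suppose $\pi$ is live and every member of $V'_\pi$ sends every letter of $w$ into $A$. Then $\pi$ has a live extension, by at most $r_{|A|}$ letters, under which $w$ fits a rigid frame over $A$ with at most $r_{|A|}$ marks.*

Proof. We use induction on $|A|$. If $A$ is empty, so is $w$.

Otherw write $s_A=y_1\cdots y_s$. Scan $w$ from the left for the first letter $a$ that some member of $V'_\pi$ sends to $y_1$. Mark this position and add $a\mapsto y_1$ to $\pi$. Continue from the next position with $y_2,\ldots,y_s$, always using the current pattern. Then scan the remainder of $w$ from the right for $y_s,\ldots,y_1$. Stop if any search exhausts the remainder without success.

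During a search for $y_j$, every skipped letter is sent into $A\setminus\{y_j\}$ by all the surviving assignments. Apply the induction hypothesis successively to the at most $2s$ skipped segments, extending the pattern each time.

If a search failed, these segments and the marks cover $w$. The concatenation of their frames and the marks is rigid.

If all searches succeeded, one middle segment remains, and we give it the set $A$. For any word of the concatenated frame, the products to the left and right of the middle are determined by their $g$-values. Both sides contain $s_A$ as a subsequence, so Lemma 15 shows that the whole frame is rigid.

The number of marks and the number of added letters are each at most $2s(r_{|A|-1}+1)=r_{|A|}$. Q.E.D.

We can now verify the condition of Lemma 5. Put $r=r_{|M|}$ and $\rho=r+(r+1)|G|$. Given $V$ and $F$, obtain $V'$ by applying Lemma 7 to $P_\rho$. For every live pattern $\pi$ of size at most $r$, choose a representative $h_\pi\in V'_\pi$.

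The nfa guesses such a pattern and a rigid frame with at most $r$ marks. It checks that the input $w$ fits the frame under $\pi$ and that $h_\pi(w)\in F$. Each of the $O(k^r)$ guesses needs only a constant number of states.

Suppose that $w=w_0a_1\cdots a_sw_s$ fits a guessed frame under $\pi$. Write $\hat h(w_i)\in M^*$ for the letter-by-letter image of $w_i$. Consider the set
$$\{h:\ h\text{ extends }\pi,\ \text{and}\ g(\hat h(w_i))=g(\hat h_\pi(w_i))\text{ for all }i\}.$$
By Lemma 8, its indicator lies in $P_\rho$. It contains $h_\pi$, so it contains at least $|V|/D_\rho$ members of $V'$. By rigidity, all of these satisfy $h(w)=h_\pi(w)$.

If the nfa accepts $w$, apply this observation to an accepting guess. If it rejects $w$, apply it to a guess supplied by Lemma 16, for which necessarily $h_\pi(w)\notin F$. In either case at least $|V|/D_\rho$ members of $V$ agree with the nfa on $w$. By Lemma 5, $M$ is learnable with nfas.

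## 5 CFGs as Hypotheses

**Lemma 17** *Every finite monoid outside* **DO** *has fingerprints for cfgs.*

**Lemma 18** *For distinct primes $p$ and $q$, the group $\mathbb Z_p\times\mathbb Z_q$ has fingerprints for cfgs.*

Proof of Theorem 3. Section 4 shows that 3 implies 1, and clearly 1 implies 2. Suppose 3 fails. Either $M$ is outside **DO**, or $M$ has cyclic subgroups of two distinct prime orders $p$ and $q$. In the second case $M^2$ contains $\mathbb Z_p\times\mathbb Z_q$. In both cases Lemmas 6, 17 and 18 show that 2 fails. Q.E.D.

### 5.1 Exchanging parts of parse trees

As in [3], we exchange parts of parse trees. We arrange that corresponding positions in different blocks can be changed independently.

**Lemma 19** *Let $\ell,b\ge2$ and $N=\ell b$. Suppose a cfg of size $S$ generates every word in a nonempty set $W$ of words of length $N$. There are a subset $W'\subseteq W$ with $|W'|\ge|W|(SN^2)^{-\ell^2}$ and a partition of $[N]$ with the following properties.*

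1. *Distinct positions that are congruent modulo $b$ lie in different parts.*
2. *At most $2\ell^2$ pairs of consecutive positions lie in different parts.*
3. *The cfg generates every word that agrees, on each part, with some member of $W'$.*

Proof. Fix a parse tree for each word in $W$. For $0\le s<t<\ell$, consider the $b$ paths joining leaf $sb+i$ to leaf $tb+i$, where $i\in[b]$. The endpoints of any two of these paths alternate in left-to-right order, so the two paths meet. Pairwise intersecting paths in a tree have a common node, which here must be internal. Mark the two children of such a node.

Do this for all $s<t$, and also mark the root. At most $\ell^2$ nodes are marked. Record the nonterminal and the interval of leaves of each. There are at most $(SN^2)^{\ell^2}$ possible records. Let $W'$ be a largest class of words with the same record.

Group the positions according to the smallest marked interval containing them. The path between two congruent positions uses the edge above a marked node, which gives 1. Counting endpoints of intervals gives 2.

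For 3, cut the trees at their marked nodes. For each part, take the corresponding fragment from the tree of the chosen word. The nonterminals and intervals match at all the cuts, so the fragments form a parse tree. Q.E.D.

In the applications, a letter consists of a position and a symbol, and the $j$-th letter of each word has position $j$. An assignment can thus treat each position separately.

### 5.2 Monoids outside DO

**Lemma 20** *A subset $A\subseteq\{0,1\}^n$ of density $\eta>0$ contains strings $\xi,\xi'$ that agree in at most $\sqrt{2n\ln(1/\eta)}$ coordinates.*

Proof. Let $\Delta$ be the least number of agreements between members of $A$. The Hamming distance to $A$ is zero on $A$, and at least $\Delta$ on the bitwise complements of members of $A$. On one of these two sets it differs from its mean by at least $\Delta/2$. The bounded differences inequality [15] bounds the probability of a one-sided deviation $s$ by $\exp(-2s^2/n)$. Hence $\eta\le\exp(-\Delta^2/2n)$. Q.E.D.

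Proof of Lemma 17. Fix $d$ and put $T=\lceil2\log_2n\rceil$. A word consists of $R$ *rows*, where $R$ will be $d$ or $2^d$. Each row has $T$ blocks of $n$ bits. The key is a uniform tuple $(i_1,\ldots,i_d)\in[n]^d$.

Call a coordinate $i\in[n]$ *mixed* if, in every row, the sequence of the $T$ bits at coordinate $i$ contains both $01$ and $10$. We will construct assignments and a set $F$ with two properties.

(A) A word whose blocks are all equal is accepted under every key.

(B) A word is rejected whenever one of $i_1,\ldots,i_d$ is mixed.

*Case 1: some idempotent $e$ has a factor $z$ with $eze\notin G_e$.* There are then $x,y$ such that $exye\in G_e$ but at least one of $exe$ and $eye$ is outside $G_e$. Indeed, write $e=szt$. Take $(x,y)=(s,z)$ if $esze\in G_e$, and $(x,y)=(sz,t)$ otherwise.

Use $R=d$ and $F=G_e$. Let $s_1,\ldots,s_T$ be the bits at coordinate $i_j$ in row $j$. Send the first of these letters to $ex^{s_1}$, each intermediate letter to $y^{s_c}ex^{s_c}$, and the last to $y^{s_T}e$. Send all other letters to $1$. The row has product
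$$\prod_{c=1}^{T-1}e\,x^{s_c}y^{s_{c+1}}e.$$
This is a unit if the bits are all equal. If $i_j$ is mixed, it includes both $exe$ and $eye$ as terms, so it is not a unit. This proves (A) and (B).

*Case 2: $eze\in G_e$ for every idempotent $e$ and every factor $z$ of $e$.* Take $e,x,y$ violating (1). The element $\beta=(exe)(eye)$ is a unit of $eMe$, and $\alpha=exye\beta^{-1}$ is different from $e$.

Use $F=\{\alpha\}$ and one row for each $\sigma\in\{0,1\}^d$. In row $\sigma$, send a bit $s$ at coordinate $i$ to $e$ if some $j$ has $i=i_j$ and $s\ne\sigma_j$. Send it to $1$ otherwise. Multiply the image of the first letter of the row on the left by $ex$, and that of the last letter on the right by $ye\beta^{-1}$.

The row has product $e$ if some bit was sent to $e$, and product $\alpha$ otherwise. If all blocks are equal, exactly one row has product $\alpha$. If some $i_j$ is mixed, no row does. Again (A) and (B) hold.

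Now consider a cfg of size at most $n^d$. If it rejects a word whose blocks are all equal, that word serves as the counterexample by (A). Otherwise apply Lemma 19 to the $2^n$ such words, with $b=n$ and $\ell=RT$. The set $W'$ has density $\exp(-O(\log^3n))$. By Lemma 20, it contains two words whose blocks $\xi$ and $\xi'$ agree in at most $n^{2/3}$ coordinates.

Choose one of these two words at random, independently for each part. If $\xi_i\ne\xi'_i$, the bits at coordinate $i$ are independent and uniform, by property 1 of the partition. Such a coordinate fails to be mixed with probability at most $2RT2^{-T}=o(1/n)$.

Hence the cfg generates a word in which all but $n^{2/3}$ coordinates are mixed. By (B), the target accepts this word with probability at most $n^{-d/3}$. The alphabet size and word length are $O(n\log n)$, and $d$ is arbitrary. Q.E.D.

### 5.3 Two primes

We use the following case of the Bogolyubov–Ruzsa theorem of Sanders [16]. *For each $s$ there is a constant $c$ with the following property. If $A$ has density $\eta>0$ in a finite abelian group of exponent $s$, then $A-A+A-A$ contains a subgroup of index at most $\exp(c\log_2^c(2/\eta))$.* Additive structure is extracted from small-space computations in a related way in [12].

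Proof of Lemma 18. Put $Z=\mathbb Z_p\times\mathbb Z_q$ and fix $d$.

**A polynomial for OR.** We recall the construction of Barrington, Beigel and Rudich [4]. Let $p^a$ be the least power of $p$ exceeding $\sqrt d$. For $v\in\{0,1\}^d$ of weight $|v|$, Lucas's theorem shows that
$$1-\prod_{0\le j<a}\left(1-\binom{|v|}{p^j}^{p-1}\right)$$
vanishes modulo $p$ exactly when $p^a$ divides $|v|$. This is a polynomial in $v$ of degree less than $p^a$.

Pair it with the corresponding polynomial modulo $q$. The two prime powers have product greater than $d$. We obtain coefficients $c_T\in Z$, indexed by nonempty sets $T\subseteq[d]$ of size at most $D=\max(p,q)\sqrt d$, such that
$$\varphi(v)=\sum_Tc_T\prod_{j\in T}v_j$$
vanishes only at $v=0$.

**The targets.** Let $I$ be the set of pairs $(T,\tau)$, where $T$ is as above and $\tau\in[n]^T$. Put $\Gamma=Z^I$. The key $i\in[n]^d$ is uniform. For $z\in\Gamma$ write
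$$\langle z,i\rangle=\sum_Tz(T,i|_T).$$

A word has four blocks. Each block has 33 columns, and each column lists the entries of one vector of $\Gamma$. The assignment adds $\langle z,i\rangle$ for each vector $z$ in blocks 1 and 3, and subtracts it for each vector in blocks 2 and 4. This is a sum of contributions from individual letters. Take $F=\{0\}$. The alphabet size and word length are $O(n^D)$.

Every target accepts every word whose four blocks are equal. So it is enough to consider a cfg of size at most $n^d$ that generates all these words.

**A large subgroup.** Apply Lemma 19 with $\ell=4$. At most 32 consecutive pairs of positions are separated. Hence there is a column whose four copies each lie within a single part. These four parts are distinct.

Fix the contents of the other columns so that the remaining possibilities in $W'$ form a set $A\subseteq\Gamma$ of density $n^{-O(1)}$. The four copies of the chosen column can be filled independently from $A$, and the resulting word is still generated. The other columns cancel.

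By Sanders's theorem there is a subgroup $H\subseteq\Gamma$ with
$$r=\lceil\log_2|\Gamma/H|\rceil\le(\log n)^{O(1)}$$
and the following property. For every $z\in H$, the cfg generates a word whose value under each key $i$ is $\langle z,i\rangle$.

**A vector that rarely vanishes.** Any sequence of $(pr+1)(qr+1)$ elements of $\Gamma/H$ has a nonempty subsequence with sum zero. To see this, note that the $p$-component of $\Gamma/H$ has dimension at most $r$ over $\mathbb F_p$. Given $pr+1$ vectors $y_j$ in it, Chevalley's theorem gives a nonzero solution of $\sum_jt_j^{p-1}y_j=0$, and hence a nonempty zero-sum subsequence. Do this in $qr+1$ disjoint batches. Then apply the same argument modulo $q$ to the resulting sums.

We choose sets $C_1,\ldots,C_d\subseteq[n]$ in order. Given $C_1,\ldots,C_{j-1}$, define $z_{j,\sigma}\in\Gamma$ for each $\sigma\in[n]$. Its entry at $(T,\tau)$ is $c_T$ if
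$$\max T=j,\qquad \tau_j=\sigma,\qquad \tau_l\in C_l\ \text{ for all }l\in T\setminus\{j\},$$
and is zero otherwise. Let $C_j$ be a maximal set with $\sum_{\sigma\in C_j}z_{j,\sigma}\in H$. By the preceding paragraph, its complement has fewer than $(pr+1)(qr+1)\le\sqrt n$ elements.

The vector $z=\sum_j\sum_{\sigma\in C_j}z_{j,\sigma}$ lies in $H$. It satisfies $\langle z,i\rangle=\varphi(v)$, where $v_j=1$ exactly when $i_j\in C_j$. The corresponding generated word is accepted by the target only if $i_j\notin C_j$ for all $j$. This has probability at most $n^{-d/2}$. Since $d/D$ is unbounded, the lemma follows. Q.E.D.

### 5.4 Growing monoids

The exponents in our positive results must depend on the monoid.

**Proposition 21** *If $M$ is nontrivial, no single polynomial in $k$, $m$ and $|M|^c$ bounds the number and size of the cfg queries needed to learn all the powers $M^c$.*

Proof. The monoid $M$ contains $U_1$ or a nontrivial cyclic group $Z$. Fix $d$.

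In the first case use the words and keys of Section 5.2 with one row. Two flags for each $j$ record whether a 0 and a 1 have appeared at coordinate $i_j$. Reject if both flags are raised for some $j$. Properties (A) and (B) hold for $U_1^{2d}$, and the rest of that proof applies.

In the second case use two blocks, each with nine columns of $n$ bits. Counter $j$ adds the bit at coordinate $i_j$ of every column in the first block, and subtracts those in the second. Accept if all $d$ counters are zero. Suppose a cfg of size at most $n^d$ generates all words with equal blocks. As in Section 5.3, Lemma 19 gives a column whose two copies can be filled independently from a set of density $n^{-O(1)}$. By Lemma 20, the cfg generates a word that is accepted with probability at most $n^{-d/3}$.

In both cases the alphabet size and word length are $O(n\log n)$, and $|M|^{2d}$ stays fixed as $n$ grows. For large $d$, the adversary of Lemma 6 defeats any proposed polynomial. Q.E.D.

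## 6 Comments

The conditions in Theorems 2 and 3 can be tested from the multiplication table of $M$. The lower bounds concern only the number and size of the queries. The learners can be implemented by exhaustive search, and we do not claim that they run in polynomial time. With membership queries added, all dfas are learnable in polynomial time [2], so the boundaries found here belong to equivalence queries alone.

Counters modulo 6 that accept at zero can be learned efficiently with lattices as hypotheses [11]. Lemma 18 uses exactly these targets. Their difficulty therefore comes from having to express the hypotheses as automata or grammars.

Both monoids of Lemmas 12 and 13 satisfy the condition of Theorem 3. For their squares, nondeterminism in the hypothesis is the difference between polynomial and superpolynomial cost, although the targets are dfas with a constant number of states. The comparison of a repeated block with a sequence of different blocks in Section 3.1 is related to the streaming lower bounds of Chakrabarti and Kale [5].

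Two questions remain. We have classified monoids together with their powers, and have not decided every case in which $M$ itself might be learnable although $M^2$ or $M^4$ is not. Also, our lower bounds exceed every polynomial but do not determine the growth rate, which may distinguish further among the unlearnable varieties.

## References

[1] J. Almeida. *Finite Semigroups and Universal Algebra.* World Scientific, 1994.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[3] D. Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990. Preliminary version YALEU/DCS/RR-648, 1988.

[4] D. Barrington, R. Beigel, and S. Rudich. Representing Boolean functions as polynomials modulo composite numbers. *Computational Complexity*, 4:367–382, 1994.

[5] A. Chakrabarti and S. Kale. Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. In *Proc. FOCS*, 2016.

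[6] H. Chase and J. Freitag. Bounds in query learning. In *Proc. COLT*, 2020. arXiv:1904.10122.

[7] R. Gavaldà. On the power of equivalence queries. In *Proc. EuroCOLT*, 1993.

[8] R. Gavaldà, P. Tesson, and D. Thérien. Learning expressions and programs over monoids. *Information and Computation*, 204:177–209, 2006.

[9] R. Gavaldà and D. Thérien. An algebraic perspective on Boolean function learning. In *Proc. ALT*, 2009.

[10] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45:1835–1869, 2016.

[11] D. Helmbold, R. Sloan, and M. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21:240–266, 1992.

[12] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *Proc. CCC*, 2019.

[13] S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. In *Proc. SODA*, 2024.

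[14] L. Lovász. Kneser's conjecture, chromatic number, and homotopy. *Journal of Combinatorial Theory A*, 25:319–324, 1978.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188, 1989.

[16] T. Sanders. On the Bogolyubov–Ruzsa lemma. *Analysis & PDE*, 5:627–655, 2012.

[17] M. P. Schützenberger. Sur le produit de concaténation non ambigu. *Semigroup Forum*, 13:47–75, 1976.

[18] P. Tesson and D. Thérien. Complete classifications for the communication complexity of regular languages. *Theory of Computing Systems*, 38:135–159, 2005.
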